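# Discretization Is Not Free: Nearly Linear Regret for Oracle-Efficient Tree Policies with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CATS algorithm learns smoothed tree policies from a binary classification oracle. Its regret is $\tilde O(T^{4/5})$ when the problem is realizable at every discretization scale. We assume realizability for the continuous problem and all fine discretizations, but not for the coarse ones. Then every learner with polynomially many oracle calls and polynomially bounded action densities has worst-case regret $\Omega(T/\log^2T)$. An oracle learner can attain $O(T\log\log T/\log T)$, while unlimited computation gives $\tilde O(T^{2/3})$. For off-policy learning, we determine the cost of a fine discretization up to constant factors.

## 1 Introduction

A contextual bandit learner with actions in $[0,1]$ cannot hope to locate an isolated good action. The smoothing approach [2] therefore compares it with policies whose actions are spread over windows of radius $h$. Majzoubi et al. [1] made this approach practical with CATS. Their algorithm discretizes the interval into $K$ actions, places them at the leaves of a binary tree, and trains a classifier from a base class $\mathcal F$ at each internal node.

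Their analysis assumes *realizability*: at each node, some classifier in $\mathcal F$ always points to the half containing the better action. Write $d$ for a bound on $\ln|\mathcal F|$. Realizability at scale $K$ gives regret $\tilde O((K^2T^2d/h)^{1/3})$ against trees with $K$ leaves. Smoothed losses are Lipschitz, so deep trees are well approximated by shallow ones. Choosing $K\approx T^{1/5}$ then gives regret $\tilde O(T^{4/5})$ against trees of any depth.

That last step needs the *coarse* problem to be realizable. Suppose that $\mathcal F$ is only known to describe the continuous problem, or a very fine discretization of it. A good shallow tree still exists. Can an efficient learner compete with it?

We show that no polynomial rate is possible:

- Every learner with polynomially many oracle calls and polynomially bounded action densities has regret $\Omega(T/\log^2T)$. This holds for constant $h$ and $d=O(\log T)$ (Theorem 1).
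- Under realizability at scale $K$, the optimal off-policy excess loss of an oracle learner is $\Theta(h^{-1}\sqrt{Kd/(pT)})$ whenever this is below $1/\ln^2K$. Here $p$ is the minimum logging density. For fixed $h$, the corresponding regret of smoothed learners is $\Theta((KT^2d)^{1/3})$ (Theorems 2 and 3).
- A small change to tree training gives regret $O(T\log\log T/\log T)$ under continuous realizability. So Theorem 1 is tight up to the power of the logarithm (Theorem 3).

**Discussion.** A node at depth $k$ can lose at most $2^{-k}/h$ by choosing wrongly. But there are $2^k$ such nodes, and their errors can add during training. Smoothing and compounding thus balance exactly, and our construction exploits this balance.

A penalty for disobeying a classifier normally makes that classifier detectable. We cancel this signal with smaller penalties at its descendants, then cancel the descendants' signals in the same way. Only the deepest classifiers remain detectable, and each affects too few observations to be found. Losing a constant factor per level would give only a polynomial lower bound. We lose a factor $1+O(1/\log K)$ per level, while keeping the losses Lipschitz and every node exactly realizable.

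**Related work.** The closest work is [1], whose training procedure builds on the filter tree [4]. It conjectures that compounding errors are the price of its efficient training. Continuous EXP4 [2] needs no realizability, but enumerates policies. Zhu and Mineiro [3] obtain efficient $\sqrt T$ regret under a different assumption, that a regression class contains the mean loss.

Lower bounds for particular local procedures are known in policy search [5] and recursive partitioning [6]. Ours apply to arbitrary uses of the oracle. They follow the black-box approach of Hazan and Koren [7]; Okoroafor [8] proves sample lower bounds in a similar model for multicalibration.

Hiding a planted object among decoys, and the second-moment change of measure, are standard techniques. Our chain of penalties resembles the staircase functions of [9]. Lemma 6 is in the spirit of quantitative differentiation [10], which says that Lipschitz functions are nearly affine at most scales.

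## 2 Preliminaries

**Setting and key definitions.** Pairs $(x_t,\ell_t)$ are i.i.d., with $\ell_t:[0,1]\to[0,1]$. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. For $h\in(0,1]$, let $S_a$ be the uniform density on $[a-h,a+h]\cap[0,1]$. Put
$$\eta(a\mid x)=\mathbb E[\ell(a)\mid x],\qquad \eta_h(a\mid x)=\int S_a(a')\,\eta(a'\mid x)\,da'.$$
Each window has length at least $h$, and at most $|a-a'|$ of the window of $a$ lies outside that of $a'$. Hence
$$\|S_a\|_\infty\le 1/h,\qquad \|S_a-S_{a'}\|_1\le 2|a-a'|/h, \tag{1}$$
and $\eta_h(\cdot\mid x)$ is $1/h$-Lipschitz.

**Tree policies.** A *node* is a binary string $v$, identified with the corresponding half-open dyadic interval of length $2^{-|v|}$. For a power of two $K\ge2$, let $\mathcal A_K=\{0,1/K,\dots,1-1/K\}$ and $\mathcal A_K(v)=\mathcal A_K\cap v$. Let $\mathcal A_\infty=[0,1]$, and let $\mathcal A_\infty(v)$ be the closure of $v$.

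The finite class $\mathcal F$ consists of maps from contexts to $\{\text{left},\text{right}\}$. A policy in $\mathcal F_K$ follows such classifiers from the root to an action in $\mathcal A_K$. Set $\mathcal F_\infty=\bigcup_K\mathcal F_K$.

**Definition 1.** For $K\le\infty$, an instance is *$(h,K)$-realizable* if every node $v$ of length greater than $1/K$ has a classifier $f_v^\star\in\mathcal F$ with the following property. For every $x$, the child $u$ selected by $f_v^\star(x)$ satisfies
$$\min_{\mathcal A_K(u)}\eta_h(\cdot\mid x)=\min_{\mathcal A_K(v)}\eta_h(\cdot\mid x).$$
It is *realizable from $K$ on* if it is $(h,K')$-realizable for all $K'\ge K$, including $K'=\infty$.

For finite $K$, this is the definition in [1].

**Learners.** A *$Q$-call learner* knows $h$, $K$, the context space, and a bound $d\ge\max\{1,\ln|\mathcal F|\}$. It accesses $\mathcal F$ only through at most $Q$ adaptive oracle calls. A call specifies finitely many contexts $x_i$ and real cost vectors $c_i$. The oracle returns the full truth table of a minimizer of $\sum_ic_i(f(x_i))$, breaking ties by a fixed order that is part of the instance. All other computation is free.

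An online learner chooses a density $P_t$, from which $a_t$ is drawn with fresh randomness. It is *$\Lambda$-bounded* if always $P_t\le\Lambda$. It is *$h$-smoothed* if $P_t$ is uniform on a possibly random interval of length at least $h$. CATS and Continuous EXP4 are $h$-smoothed, and hence $1/h$-bounded.

An off-policy learner receives $T$ i.i.d. records from a known logging density $P(a\mid x)\ge p$. It may output any stochastic policy.

**The performance benchmark.** Let $\lambda_K^\star=\inf_{\pi\in\mathcal F_K}\mathbb E\,\eta_h(\pi(x)\mid x)$. Regret against $\mathcal F_K$ is $\mathbb E\sum_t\ell_t(a_t)-T\lambda_K^\star$. Excess loss is the output policy's expected loss minus $\lambda_K^\star$. Under $(h,K)$-realizability, following the classifiers $f_v^\star$ shows that $\lambda_K^\star=\mathbb E\min_{\mathcal A_K}\eta_h(\cdot\mid x)$.

**Miscellaneous notation.** The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

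## 3 Construction and algorithm

The two lemmas in this section are proved in Appendix A.

### 3.1 Hiding an optimal leaf

Fix an integer $D\ge1$, and set
$$b=\lceil\log_2(16D)\rceil,\qquad \rho=\Big(1-\frac1{4D}\Big)^{-1},\qquad H_k=2^{b+5-k}.$$
*Leaves* are strings of length $D+1$. A string of length at most $D+1$ is *live* if its first $D$ symbols contain no run of $b$ equal symbols. Discarding the other strings leaves room to interpolate between costs.

Let $\mu(v)$ be the fraction of live leaves that extend $v$. For each live $v$ with $|v|\le D$, independently draw a child $\sigma_v$, choosing $u$ with probability $\mu(u)/\mu(v)$.

**Leaf costs.** Fix a live leaf $z$ with prefixes $v_0,\dots,v_{D+1}$. Write
$$\mu_k=\mu(v_k),\qquad q_k=\mu_{k+1}/\mu_k,\qquad Z_k=\mathbf 1\{\sigma_{v_k}=v_{k+1}\}.$$
The $Z_k$ are independent with means $q_k$, and $q_D=1/2$. Define
$$w_k=\rho^k\mu_k\quad(k<D),\qquad w_D=2\rho^D\mu_D,\qquad \omega_k=w_k(1-q_k).$$
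For $0\le i<k\le D$, choose $\beta_{ik}\in[0,1]$ greedily by
$$\beta_{ik}\omega_k=\min\Big\{\omega_k,\ \rho^i\mu_{i+1}-\sum_{i<j<k}\beta_{ij}\omega_j\Big\}, \tag{2}$$
with $\beta_{ik}=0$ if $\omega_k=0$. The cost of $z$ is
$$L(z)=\sum_{k=0}^Dg_k(1-Z_k),\qquad g_k=w_k\prod_{i<k}\Big(1-\beta_{ik}+\beta_{ik}\frac{Z_i}{q_i}\Big). \tag{3}$$
Thus obeying level $i$ raises the penalties for disobeying later levels.

**Interpolation.** Call the midpoint of a live leaf a *well*. Define $W:[0,1]\to\mathbb R$ to equal $L(z)$ at the well of $z$. If consecutive live leaves $z,z'$ have longest common prefix $v$, set
$$W(\text{midpoint of }v)=\tfrac12\big(L(z)+L(z')\big)+H_{|v|}.$$
Interpolate linearly, and extend by constants beyond the extreme wells.

**Lemma 1.**

1. Following $\sigma$ from a live node $v$ reaches a cheapest live leaf below $v$. The costs below $v$ differ by at most $H_{|v|}$. The minimum is $0$ below $\sigma_\emptyset$ and $1$ below its sibling.
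2. $\mathbb E[L(z)\mid\sigma_v]=\mathbb EL(z)$ unless $v$ is the parent of $z$. In that case they differ by at most $6\cdot2^{-D}$.
3. $0\le W\le CD$, and $W$ is $CD^2$-Lipschitz.

### 3.2 From leaf costs to smoothed losses

Let $h\le1/32$ and $K=2^{D+6}\ge64/h$. Choose the integer $r$ so that $B=2^{-r-1}\in[8h,16h)$. Then $1\le r\le D$.

Draw $G\sim\mathrm{Bernoulli}(\gamma)$ independently of the $\sigma_v$. We call $G$ and the $\sigma_v$ the *latent bits*, and read $G=1$ as "right".

Divide $[1/2,1]$ into blocks of length $B$, indexed in order by $u\in\{0,1\}^r$. Let $c_u$ be the center of block $u$. Let $s_u=1$ if $u$ extends $\sigma_\emptyset$, and $s_u=-1$ otherwise. The map $y_u(a)=\min u+16(a-c_u)$ sends the *zone* $[c_u,c_u+B/8]$ onto the closure of $u$. For live $u$, define on this zone
$$\psi_u(a)=\frac12+\frac{(\gamma-G)s_u}{4}+\frac\gamma2W(y_u(a)).$$
The *plateau* of $u$ is $[c_u-h,\ c_u+B/8+h]$. Define the random mean loss
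$$
\eta(a)=
\begin{cases}
3/8,&a\in[0,1/4],\\
\psi_u(c_u),&a\in[c_u-h,\ c_u+h],\ u\text{ live},\\
\psi_u(c_u)+2h\,\psi_u'(a-h),&a\in(c_u+h,\ c_u+B/8+h],\ u\text{ live},\\
1,&\text{otherwise},
\end{cases} \tag{4}
$$
using left derivatives. Let $\eta_h$ be its smoothing and $\bar\eta=\mathbb E\eta$. The safe region $[0,1/4]$ and the rare bit $G$ prevent a learner from beating the benchmark with unsmoothed actions.

**Lemma 2.** There is $c_0>0$ such that the following hold for $0<\gamma\le c_0/\ln^2K$.

1. Each node has a fixed rule, either a constant or a single latent bit, that selects an optimal child in the sense of Definition 1 at every scale $K'\ge K$, including $\infty$. A global minimizer of $\eta_h$ lies in $\mathcal A_K$.
2. We have $\mathbb E\min\eta_h\le3/8-\gamma/16$. Also $\eta\in[0,1]$ and $\eta\ge3/8-G$. Outside $[0,1/4]$ we have $\bar\eta\ge7/16$, and on the plateaus $\bar\eta\le9/16$.
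3. For each latent bit $\xi$, the function $\Delta_\xi=\mathbb E[\eta\mid\xi]-\bar\eta$ vanishes off the plateaus and satisfies $\int\Delta_\xi^2\le C\gamma^2h^2/K$.

### 3.3 Tree training with endpoint labels

Our upper bound relabels the leaves in the training procedure of [1].

**Algorithm 1.** *Input:* $T$ logged records, a scale $K\le\infty$, and a depth $k<\log_2K$.

1. Build a tree with classifiers at depths $0,\dots,k$. Label the two leaves below each depth-$k$ node $v$ by $\min\mathcal A_K(v)$ and $\max\mathcal A_K(v)$.
2. For $j=k,\dots,0$, take $n_j=\lfloor T2^{-(k-j)/2}/4\rfloor$ fresh records. At each depth-$j$ node, call the oracle on these records. A child whose subtree outputs $a$ on $x_t$ has cost $S_a(a_t)\ell_t(a_t)/P(a_t\mid x_t)$.
3. Return the $h$-smoothing of the tree.

## 4 Performance limits and guarantees

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. On the hard instances, the benchmarks $\mathcal F_K$ and $\mathcal F_\infty$ have the same loss.

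**Theorem 1 (Nearly linear regret).** Let $h\le1/32$ and $Q,\Lambda,T\ge1$. Let $K$ be the least power of two with $K\ge\max\{\Lambda T,64/h\}$. For every $\Lambda$-bounded $Q$-call learner, there is an instance realizable from $K$ on, with $\ln|\mathcal F|\le C\ln(QK)$, on which the regret is at least
$$cT/\ln^2K.$$

For fixed $h$ and $Q,\Lambda\le\mathrm{poly}(T)$, this is $\Omega(T/\log^2T)$ with $d=O(\log T)$.

The obstacle is computational. Continuous EXP4 has $h$-smoothed regret $O(\sqrt{T\ln|\Pi|/h})$ against any explicitly given finite class $\Pi$ [2]. Truncating a tree to $k$ leaves costs at most $1/(kh)$ per round. Taking $\Pi=\mathcal F_k$ and optimizing $k$ therefore gives regret $O((T^2d/h^2)^{1/3})$ against $\mathcal F_\infty$ on every instance.

**Theorem 2 (The price of scale $K$).** Let $h\le1/32$, let $K\ge64/h$ be a power of two, and let $d\ge C\ln(QKT)$. In the worst case over instances realizable from $K$ on with $\ln|\mathcal F|\le d$:

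(a) For each $p\in(0,1]$, there is a logging density bounded below by $p$ under which every $Q$-call off-policy learner has expected excess loss at least
$$c\min\Big\{\frac1{\ln^2K},\ \frac1h\sqrt{\frac{Kd}{pT}}\Big\}.$$

(b) Every $h$-smoothed $Q$-call learner has regret at least
$$c\min\Big\{\frac T{\ln^2K},\ \Big(\frac{KT^2d}h\Big)^{1/3}\Big\}.$$

Take $K\approx T$, $p=1$ and fixed $h$ in (a). With polynomially many calls, excess loss $\varepsilon$ then requires $\exp(\Omega(\varepsilon^{-1/2}))$ records, although $d=O(\log T)$.

**Theorem 3 (Upper bounds).** Suppose the instance is $(h,K)$-realizable. The following are attainable against $\mathcal F_K$, using $h$-smoothed learners in the online case.

(a) For finite $K$, fewer than $K$ calls give expected excess loss $Ch^{-1}\sqrt{Kd/(pT)}$, or regret $C(KT^2d/h^2)^{1/3}$.

(b) Let $\epsilon(s)=\ln\ln s/\ln s$. For any $K\le\infty$, at most $\sqrt T$ calls give expected excess loss $Ch^{-1}\epsilon(pT/d)$, or regret $Ch^{-1}T\epsilon(T/d)$, whenever the argument of $\epsilon$ is at least $16$.

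These results bear on the conjecture in [1] that a factor $K^{2/3}$ in regret is the price of efficient tree training. At fixed bandwidth, the exponent of $K$ is exactly $1/3$ for smoothed oracle learners. With unlimited computation it is $0$.

## 5 Conclusion

Realizability at coarse scales is what allows CATS to compete with deep trees at a polynomial rate. Without it, no oracle-efficient method has a polynomial off-policy rate, and none with bounded densities has one online.

Three questions remain open. The first is the exact power of the logarithm, between one and two. The second is the factor $h^{-1/3}$ between Theorems 2(b) and 3(a). The third is whether online learners with unbounded densities, which our lower bounds do not cover, can do better.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

At least a quarter of the leaves below a live node $v$ are live. This is clear if $|v|\ge D$. Otherwise, a random extension breaks the current run at its first symbol with probability at least $1/2$. Its new symbols contain a run of length $b$ with probability at most $D2^{1-b}\le1/8$. Consequently, whenever $v'$ extends a live $v$,
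$$\mu(v')\le4\cdot2^{-(|v'|-|v|)}\mu(v). \tag{5}$$
Also $\rho^D\le4/3$, by Bernoulli's inequality.

Fix a live leaf and $i<D$. If $i+b<D$, then (5) gives
$$\sum_{k=i+1}^{i+b}\omega_k\ge\rho^{i+1}(\mu_{i+1}-\mu_{i+b+1})\ge\rho^{i+1}\mu_{i+1}\Big(1-\frac1{4D}\Big)=\rho^i\mu_{i+1}.$$
If $i+b\ge D$, then $\omega_D=\rho^D\mu_D$ gives $\sum_{k=i+1}^D\omega_k\ge\rho^{i+1}\mu_{i+1}$. In both cases, (2) exhausts its budget within $b$ levels:
$$\sum_{k>i}\beta_{ik}\omega_k=\rho^i\mu_{i+1},\qquad \beta_{ik}=0\quad(k>i+b). \tag{6}$$

*Part 1.* The $i$-th factor of $g_k$ lies in $[0,1/q_i]$, and equals $1$ for $i<k-b$. With $k'=\max\{k-b,0\}$,
$$0\le g_k\le w_k\mu_{k'}/\mu_k\le\tfrac83\mu_{k'}\le\tfrac{32}3\,2^{b-k}.$$
Hence $\sum_{j\ge k}g_j\le H_k$.

The $j$-th term of (3) depends on $z$ only through $v_{j+1}$. So all leaves below $v$ share the terms with $j<|v|$. The remaining terms are nonnegative, sum to at most $H_{|v|}$, and vanish on the leaf reached by following $\sigma$. The last assertion follows from $g_0=1$.

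*Part 2.* If $v$ is not a prefix of $z$, then $L(z)$ is independent of $\sigma_v$. Suppose $v=v_i$ with $i<D$. The factors in the product (3) are independent and have mean one. By (6), the coefficient of $Z_i$ in $\mathbb E[L(z)\mid Z_i]$ is
$$-w_i+\frac1{q_i}\sum_{k>i}\beta_{ik}\omega_k=-\rho^i\mu_i+\frac{\rho^i\mu_{i+1}}{q_i}=0.$$
For $i=D$, the deviation is $w_D(1/2-Z_D)$. Its magnitude is $\rho^D\mu_D\le6\cdot2^{-D}$.

*Part 3.* By Part 1, $0\le W\le2H_0=O(D)$. Let consecutive live leaves have longest common prefix $v$, of length $k$. If $k+b+1\le D$, the intervals $v01^b$ and $v10^b$, which adjoin the midpoint of $v$, contain no well. Otherwise $2^{-D-2}\ge2^{-k-b-2}$. In either case, both wells are at distance at least $2^{-k-b-2}$ from the midpoint. The slopes between them are therefore at most $\frac32H_k2^{k+b+2}=O(D^2)$ in magnitude. ∎

### A.2 Proof of Lemma 2

Let $\mathcal P\subset[0,1)$ be finite and nonempty. The *split point* of consecutive points $t<t'$ of $\mathcal P$ is the midpoint $m$ of the smallest node containing both. Call a continuous function *$\mathcal P$-shaped* if it is:

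- nonincreasing before $\min\mathcal P$ and nondecreasing after $\max\mathcal P$;
- nondecreasing on $[t,m]$ and nonincreasing on $[m,t']$, for each consecutive pair.

**Lemma 3.** Let $\phi$ be $\mathcal P$-shaped, and consider it on the closure of a node $v$. If $v$ meets $\mathcal P$, then $\phi$ is nonincreasing before the first point of $\mathcal P\cap v$, is nondecreasing after the last, and attains its minimum in $\mathcal P\cap v$. Otherwise $\phi$ is monotone, in a direction determined by $v$ and $\mathcal P$.

*Proof.* Let $t$ be the last point of $\mathcal P\cap v$. If it has a successor, the smallest node containing both has $v$ in its left half. So $v$ ends at or before their split point. The argument for the first point is symmetric. Between consecutive points, the minimum is at an end.

If $v$ misses $\mathcal P$, it has no split point in its interior, since it would then contain the whole node with that midpoint. So $v$ lies in one monotone piece. ∎

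*Ranges.* By Lemma 1(3), a small enough $c_0$ ensures
$$\gamma/4+\gamma\|W\|_\infty/2+16h\gamma\|W'\|_\infty\le1/16.$$
On the plateau of $u$, we then have $|\eta-1/2+Gs_u/4|\le1/16$. Complementing all symbols preserves liveness, so $\mathbb Es_u=0$. This proves the bounds on $\eta$ and $\bar\eta$ in Part 2.

*Shape.* For $a$ in the zone of a live $u$, we have $a-c_u\le B/8<2h$. Integrating (4) gives
$$\eta_h(a)=\psi_u(c_u)+\int_{c_u}^a\psi_u'=\psi_u(a).$$
Each plateau is at distance at least $B/4\ge2h$ from the ends of its block. Thus $\eta_h=1$ at block boundaries, on dead blocks, and on $[1-h,1]$.

For untruncated windows, $\eta_h'(a)=(\eta(a+h)-\eta(a-h))/(2h)$ almost everywhere. Within a live block, $\eta(a-h)=1$ to the left of the zone, and $\eta(a+h)=1$ to its right. So $\eta_h$ is nonincreasing before the zone and nondecreasing after it. On $[0,1/2]$, it rises monotonically from $3/8$ to $1$.

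By Lemma 1(1), $W$ is shaped with respect to its wells. Each $y_u$ maps the dyadic subintervals of its zone onto those of $u$. Let $\mathcal P$ consist of $0$ and the preimages of the wells. Applying Lemma 3 to $W$ on each live $u$ shows that $\eta_h$ is $\mathcal P$-shaped, because points in different blocks split at a block boundary. Wells are multiples of $2^{-D-2}$, so $\mathcal P\subset\mathcal A_K$.

*Part 1.* By Lemma 3, a constant rule works at every node unless both of its children meet $\mathcal P$. The remaining nodes are the root and the copies of the strings $v$ with two live children. At these nodes it suffices to compare points of $\mathcal P$, which are available at every scale $K'\ge K$.

For $v\ne\emptyset$, the sign $s_u$ is constant below $v$, so $\sigma_v$ is optimal by Lemma 1(1). For $v=\emptyset$, the minima below $\sigma_\emptyset$ and its sibling are respectively
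$$\tfrac12+\tfrac14(\gamma-G)\qquad\text{and}\qquad\tfrac12+\tfrac14(\gamma+G).$$
So $\sigma_\emptyset$ is optimal. Comparing the first value with $3/8$ shows that $G$ is optimal at the root. Since $\gamma\le1/4$, it also gives
$$\mathbb E\min\eta_h=\tfrac38-\gamma\big(\tfrac18-\tfrac\gamma4\big)\le\tfrac38-\tfrac\gamma{16},$$
which completes Part 2.

*Part 3.* The term $(\gamma-G)s_u$ has mean zero given any single latent bit. The rest of (4) is affine in the leaf costs. By Lemma 1(2), $\Delta_\xi=0$ unless $\xi=\sigma_v$ with $|v|=D$.

For such $v$, let $\phi=\mathbb E[W\mid\sigma_v]-\mathbb EW$. Then $\|\phi\|_\infty\le6\cdot2^{-D}$, and $\phi$ vanishes at every well except the two below $v$. It has at most six nonconstant linear pieces, each of length at least $2^{-D-2}$. Hence $\int(\phi')^2\le C2^{-D}$.

Every live $u\in\{0,1\}^r$ contains a well, so $\phi$ affects at most three plateaus, each of length at most $4h$. By (4) and $2^{-D}=64/K\le h$,
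$$\int\Delta_\xi^2\le C\gamma^2\big(h4^{-D}+h^22^{-D}\big)\le C\gamma^2h^2/K.\qquad∎$$

## B Proofs of Theorems 1 and 2

### B.1 The oracle returns only decoys

We draw a random instance with parameters $h,K,\gamma$ as in Lemma 2, and an integer $N\ge1$.

Contexts are uniform on a finite set $\mathcal X$. Each context receives an independent copy of the latent bits, which defines $\eta(\cdot\mid x)$ by (4). Losses are $\ell(a)=\mathbf 1\{V\le\eta(a\mid x)\}$, with $V$ a fresh uniform variable on $[0,1]$.

Each latent bit, viewed as a function of $x$, is a *planted classifier*. For each one, draw $N$ *decoys* with the same distribution, independently of everything else. Let $\mathcal F$ consist of the planted classifiers, the decoys, and the two constants. Break oracle ties by independent uniform priorities.

There are at most $K/32$ latent bits, so $|\mathcal F|\le KN$. By Lemma 2, every draw is realizable from $K$ on, and
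$$\mathbb E\lambda_K^\star=\mathbb E\lambda_\infty^\star\le3/8-\gamma/16. \tag{7}$$

The *exposure* of a run is $\sum_t\sup_{a\ge1/2}P_t(a)$, summed over rounds with feedback. In the *ideal run*, contexts are sampled without replacement and the oracle omits the planted classifiers. The latent bits of $x_t$ are then unused until after $a_t$ is chosen. So in the ideal run,
$$\mathbb E[\ell_t(a_t)\mid\text{the learner's history},\,a_t]=\bar\eta(a_t)\ge3/8. \tag{8}$$

**Lemma 4.** Consider a $Q$-call learner with at most $T$ feedback rounds and exposure always at most $U$. Allow it one further round with an arbitrary action and no feedback. Its real and ideal runs can be coupled to agree except with probability
$$\delta=K\sqrt{Q/N}\,\exp(C\gamma^2h^2U/K)+T^2|\mathcal X|^{-1/2}.$$

*Proof.* The context sequences can be coupled to agree except with probability $T^2/|\mathcal X|$. For a planted classifier $\xi$, let $E_\xi$ be the event that, at some call of the ideal run, $\xi$ would beat the answer returned. If the contexts agree and no $E_\xi$ occurs, the runs agree.

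Fix $\xi$. Condition on its truth table, the decoys, the priorities, the contexts, and the learner's internal randomness. Integrate out the other planted classifiers. The contexts are distinct, so each observation is conditionally Bernoulli with mean $\bar\eta(a_t)+\Delta_{\xi(x_t)}(a_t)$. Let $\mathbb P_0$ be the law obtained by replacing these means with $\bar\eta(a_t)$.

Under $\mathbb P_0$, consider the run whose oracle also includes $\xi$. It agrees with the ideal run until it first returns $\xi$, and it returns $\xi$ exactly on $E_\xi$. In this run, $\xi$ and its $N$ decoys are exchangeable, and at most $Q$ of them are returned. Hence $\mathbb P_0(E_\xi)\le Q/(N+1)$.

Let $M_t$ be the likelihood ratio of the ideal run to $\mathbb P_0$ after $t$ rounds. Given the past and $P_t$, the ratio $M_t/M_{t-1}$ has second moment
$$1+\int_{\text{plateaus}}P_t\,\frac{\Delta_{\xi(x_t)}^2}{\bar\eta(1-\bar\eta)}\le\exp\Big(\frac{C\gamma^2h^2}K\sup_{a\ge1/2}P_t(a)\Big),$$
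by Lemma 2. Dividing $M_t^2$ by the product of these exponentials gives a $\mathbb P_0$-supermartingale. Thus $\mathbb E_0M_T^2\le\exp(C\gamma^2h^2U/K)$.

By Cauchy–Schwarz, $\mathbb P(E_\xi)\le(\mathbb P_0(E_\xi)\,\mathbb E_0M_T^2)^{1/2}$. Sum over $\xi$. ∎

In each application below we arrange $\delta\le\gamma/100$, taking $|\mathcal X|$ as large as needed. A lower bound on average over the random instance then holds for some fixed instance.

### B.2 Proof of Theorem 1

Take $\gamma=c_0/\ln^2K$ and $U=\Lambda T\le K$. The exponential in Lemma 4 is bounded by a constant. So $N=\lceil CQK^2/\gamma^2\rceil$ gives $\delta\le\gamma/100$ and $\ln|\mathcal F|=O(\ln(QK))$.

By (8) and the coupling, the expected total loss is at least $(3/8-\delta)T$. By (7), the average regret is at least $\gamma T/20$. ∎

### B.3 Proof of Theorem 2

Take $N=\lceil e^{d/2}\rceil$, so that $KN\le e^d$. In both parts, $\gamma$ will satisfy $1/\gamma\le C(T+\ln^2K)$ and make the exponent in Lemma 4 at most $d/8$. The first term of $\delta$ is then at most $K\sqrt Q\,e^{-d/8}$. The assumption on $d$ therefore allows $\delta\le\gamma/100$.

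*(a)* Use logging density $p$ on $[1/2,1]$ and $2-p$ on $[0,1/2)$. Then $U=pT$. Take
$$\gamma=c\min\{\ln^{-2}K,\ h^{-1}\sqrt{Kd/(pT)}\}$$
with $c$ small. Evaluate the output policy in the extra round. By (7), (8) and Lemma 4, its average excess loss is at least $\gamma/16-\delta\ge\gamma/20$.

*(b)* Take $\gamma=c\min\{\ln^{-2}K,(Kd/(hT))^{1/3}\}$ and $n=\lceil32\gamma T\rceil$. Call a round *exposed* if the learner's interval meets $[1/2,1]$. Let $A$ be the event that at least $n$ rounds are exposed. Let $\tau$ be the time of the $n$-th exposed round on $A$, and $T$ otherwise.

The learner stopped at $\tau$ has exposure at most $n/h$. The exponent in Lemma 4 is at most $C\gamma^2h(32\gamma T+1)/K$, which is at most $d/8$ for small $c$.

An exposed interval has at least half its length outside $[0,1/4]$. So in the ideal run, an exposed round has conditional expected loss at least $3/8+1/32$. It follows that
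$$Y=\sum_{t\le\tau}\big(\ell_t(a_t)-\tfrac38\big)-\gamma T\mathbf 1_A$$
has nonnegative mean in the ideal run. Since $|Y|\le T$, its mean in the real run is at least $-2\delta T$.

Let $\hat\gamma$ be the fraction of contexts with $G(x)=1$, so that $\mathbb E|\hat\gamma-\gamma|\le|\mathcal X|^{-1/2}\le\delta$. Since $\eta\ge3/8-G$, the real run satisfies
$$\mathbb E\sum_{t>\tau}\big(\ell_t(a_t)-\tfrac38\big)\ge-T\,\mathbb E[\hat\gamma\mathbf 1_A]\ge-\gamma T\,\mathbb P(A)-\delta T.$$
Adding the two bounds, the expected total loss is at least $(3/8-3\delta)T$. By (7), the average regret is at least $\gamma T/32$. ∎

## C Proof of Theorem 3

Let $m_v(x)=\min_{\mathcal A_K(v)}\eta_h(\cdot\mid x)$. Let $e_v(x)$ be $\min\mathcal A_K(v)$ if $f_v^\star(x)$ is left, and $\max\mathcal A_K(v)$ otherwise. Define the *endpoint error*
$$\kappa_v(x)=\eta_h(e_v(x)\mid x)-m_v(x).$$

### C.1 Training error

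**Lemma 5.** Algorithm 1 with depth $k$ has expected excess loss at most
$$\sum_{|v|=k}\mathbb E\kappa_v(x)+\frac Ch\sqrt{\frac{2^kd}{pT}}.$$

*Proof.* Put $\theta=2^kd/(pT)$. The claim is trivial if $\theta>1/8$. Otherwise $n_j\ge T2^{-(k-j)/2}/8$, so
$$\theta_j:=\frac{2^jd}{pn_j}\le8\theta\,2^{-(k-j)/2}\le1.$$

We use Bernstein's maximal inequality [11, Chapter 2]. Suppose each of at most $e^d$ averages $\bar Y_f$ is formed from $n$ i.i.d. variables with $|Y_f|\le M$ and $\mathbb EY_f^2\le V$. Then
$$\mathbb E\max_f(\mathbb EY_f-\bar Y_f)\le\sqrt{2Vd/n}+Md/n.$$

Fix a node $v$ at depth $j$, and condition on its trained subtrees. Let $Y_f$ be the cost of $f$ minus that of $f_v^\star$ on one record. The costs are unbiased for the smoothed losses. The two candidate actions differ by at most $2^{-j}$, so (1) allows $M=1/(ph)$ and $V=2^{1-j}/(ph^2)$. Thus the trained classifier is worse than $f_v^\star$ by at most
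$$\alpha_j=2^{-j}(2\sqrt{\theta_j}+\theta_j)/h$$
in expectation.

Let $R_v$ be the expected excess of the trained subtree at $v$ over $m_v(x)$. At depth $k$, we have $R_v\le\mathbb E\kappa_v+\alpha_k$. At depth $j<k$, the child $u$ chosen by $f_v^\star$ has $m_u=m_v$, and both children have pointwise nonnegative excess. Hence $R_v\le R_{v0}+R_{v1}+\alpha_j$. Unroll this recursion and use
$$\sum_j2^j\alpha_j\le\frac3h\sum_j\sqrt{\theta_j}\le\frac{C\sqrt\theta}h.\qquad∎$$

### C.2 Endpoint errors are small at most depths

**Lemma 6.** For every context $x$ and every integer $1\le J\le\log_2K$,
$$\sum_{|v|<J}\kappa_v(x)\le\frac2h(\log_2J+2).$$

*Proof.* Write $\phi=\eta_h(\cdot\mid x)$. Call $v$ a *left node* if $|v|<J$ and $f_v^\star(x)$ is left. By reflection, it suffices to bound the sum over left nodes by half the stated amount.

Let $\nu$ be the uniform distribution on $\mathcal A_K$. When $K=\infty$, we ignore the null set of dyadic points in the counting below. Define the record lows of $v$ by
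$$E_v=\{t\in\mathcal A_K(v):\ \phi(t)<\phi(s)\text{ for all }s\in\mathcal A_K(v)\text{ with }s<t\}.$$

A left node satisfies $\kappa_v\le\nu(E_v)/h$. For finite $K$, the running minimum falls only at record lows, by at most $1/(Kh)$ each time. For $K=\infty$, the set $\phi(E_v)$ contains an interval of length $\kappa_v$, and $\phi$ is $1/h$-Lipschitz.

For a left node $v$, the set $E_v$ lies in its left child, since no record low follows a minimizer. Moreover, $E_v\cap v'\subseteq E_{v'}$ for every descendant $v'$ of $v$. So if $t\in E_v$, the path to $t$ turns left at every left node it meets from $v$ downward.

Let $I(t)$ count the left nodes $v$ with $t\in E_v$. If $I(t)\ge j$, then from some starting depth below $J$, the path meets at least $j$ left nodes and turns left at the first $j$ of them. Under $\nu$, the turns are independent fair bits. For each starting depth, this event therefore has probability at most $2^{-j}$. Hence
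$$\sum_{v\text{ left}}\nu(E_v)=\mathbb E_\nu I\le\sum_{j\ge1}\min\{1,J2^{-j}\}\le\log_2J+2.\qquad∎$$

### C.3 Completing the proof

*(a)* Run Algorithm 1 with $k=\log_2K-1$. It makes $K-1$ calls, and every $\kappa_v$ at depth $k$ is zero. Lemma 5 gives the off-policy bound.

Online, explore uniformly for $n=\min\{T,\lceil(KT^2d/h^2)^{1/3}\rceil\}$ rounds, then play the trained policy. If $n=T$, the bound is trivial. Otherwise the regret is at most
$$n+CTh^{-1}\sqrt{Kd/n}=O\big((KT^2d/h^2)^{1/3}\big).$$

*(b)* Let $J=\lfloor\frac12\log_2(pT/d)\rfloor\ge2$. If $K\le2^J$, use (a). Otherwise draw $k$ uniformly from $\{0,\dots,J-1\}$ and run Algorithm 1. In either case there are fewer than $2^J\le\sqrt T$ calls. By Lemmas 5 and 6, the expected excess loss is at most
$$\frac{2(\log_2J+2)}{hJ}+\frac{C2^{-J/2}}h\le\frac Ch\,\epsilon(pT/d).$$

Online, the bound is trivial if $T/d<256$. Otherwise explore uniformly for $n=\lceil\sqrt{Td}\rceil$ rounds, then play the trained policy. The regret is at most $n+CTh^{-1}\epsilon(n/d)=O(Th^{-1}\epsilon(T/d))$. ∎
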